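# OPTIMAL INVESTMENT-CONSUMPTION PROBLEM WITH A JOINT CONVEX CONSTRAINT IN SEMIMARTINGALE MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utility maximization when the portfolio proportions and the consumption-to-wealth ratio must lie jointly in a predictable closed convex set. Returns form an arbitrary semimartingale, consumption follows a predictable clock, and the utility is a random field satisfying the Inada conditions. Under a mild feasibility assumption and finiteness of the two value functions, we prove that these functions are conjugate and that the dual minimum is attained in an explicit family of fictitious markets. An optimal strategy exists under a pointwise closedness condition on the constraint. If the unconstrained market has a deflator, this condition is also necessary for existence to hold for all such utilities. For Brownian markets with bounded coefficients, the result contains the duality theorem of Liu, Yiu and Teo and removes its restriction on risk aversion.

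*2020 Mathematics Subject Classification.* Primary: 91G10; Secondary: 60G44, 93E20.

*Key words and phrases.* Investment, consumption, joint constraint, duality, fictitious market, semimartingale.

## 1. Introduction

The investment-consumption problem of Merton [22] is now well understood in the absence of constraints. Kramkov and Schachermayer [16, 17] developed convex duality for terminal wealth in semimartingale markets. Mostovyi [25] showed that, with intermediate consumption, the theory holds exactly when the primal and dual value functions are finite. Chau et al. [4] and Monoyios [24] weakened the no-arbitrage assumption to the existence of a deflator.

For convex constraints on the portfolio, Cvitanić and Karatzas [6] introduced a family of fictitious Brownian markets, indexed by a process and described through the support function of the constraint. Semimartingale models were treated by Mnif and Pham [23], Long [20], Karatzas and Žitković [14], and Larsen and Žitković [18]. In [14, 18] the dual optimizer is sought among finitely additive measures. These works do not couple the portfolio with the consumption rate.

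Such a coupling arises from dynamic risk limits, and from borrowing limits that count consumption. Liu, Yiu and Teo [19] handled it by adding a parameter that changes the price of consumption in the fictitious market. Their Theorem 4.1 gives dual attainment, conjugacy and an optimal strategy for a fixed convex set in a complete Brownian market. They minimize directly over the parameter. This requires the dual functional to be convex in the parameter, which restricts relative risk aversion to be at most one. They also assume unbounded utilities, a growth condition and a continuous support function. Later, Hu, Shi and Xu [10], extending Cheridito and Hu [5], solved problems with coupled and possibly nonconvex constraints by backward stochastic differential equations. Their method is specific to power, logarithmic and exponential utilities.

In this paper, we bring the joint constraint to the generality of the unconstrained theory, with a predictable clock, while keeping the dual problem explicit. Under the standing assumptions (A1)–(A3) below and finiteness of the value functions, we prove the following.

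- The dual minimum is attained by a unique fictitious market, and there is no duality gap. No Slater condition, bound on risk aversion, or separate no-arbitrage assumption is needed.
- An optimal strategy exists for the closure of the constraint modulo directions that affect neither wealth nor consumption. It exists for the constraint itself under a pointwise condition (C).
- If the unconstrained market has a deflator, (C) is necessary for existence to hold for all utilities.

To our knowledge, these results are new for joint constraints and general utilities even in Brownian markets.

Our route is the reverse of that in [19]. We take an abstract dual optimizer from [25] and show that it comes from a fictitious market. We then use that market to prove convergence of nearly optimal strategies. Several tools are borrowed. The price of consumption is the idea of [19]. The essential supremum in Lemma 3.2 is of the kind used in optional decomposition [9] and for the opportunity process [26]. Deflated wealth plus deflated consumption is the basic process of [24]. Passing from optimality to convergence in the Émery topology follows Kardaras [15]. The role of null directions and of closedness modulo them is due to Karatzas and Kardaras [13] and Czichowsky and Schweizer [7].

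Section 2 sets up the model and the fictitious markets. Section 3 shows that these markets dominate all positive price systems, and constructs strategies from them. Section 4 contains the main theorems. Section 5 returns to the model of [19] and gives examples. Two technical lemmas are proved in the Appendix.

## 2. Model and problem

The filtration $(\mathcal F_t)_{t\ge0}$ satisfies the usual conditions, and $\mathcal F_0$ is trivial. Discounted returns form an $\mathbb R^d$-valued semimartingale $R$ with $R_0=0$. The consumption clock $\kappa$ is a finite, nondecreasing, predictable càdlàg process with $\kappa_0=0$. Put $S=(R,-\kappa)$. We write $H\cdot S$ for the vector stochastic integral, $L(S)$ for the integrable processes, and $\mathcal E$ for the stochastic exponential; see [11].

Fix a predictable increasing process $A$ such that $d\kappa=k\,dA$ and $S$ has differential characteristics $(a,\Sigma,F)$ with respect to $A$, for the truncation $z1_{|z|\le1}$. Unless a measure is named, "a.e." refers to $P\otimes A$. A process $f$ is *$A$-integrable* if $\int_0^t|f|\,dA<\infty$ a.s. for all $t$. Let $m=P\otimes\kappa$ on the predictable $\sigma$-field, and let
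$$\langle\xi,\eta\rangle=E\int_0^\infty\xi_t\eta_t\,d\kappa_t .$$
Convergence in a $\sigma$-finite measure means convergence in an equivalent finite measure.

A strategy $b=(\pi,c)$ consists of portfolio proportions and a proportional consumption rate. Nonnegative consumption and wealth force it to lie in the closed convex set
$$K_t=\{b=(\pi,c):\ k_tc\ge0,\ F_t(b^\top z<-1)=0\}.$$
The constraint is a predictable correspondence $B$ with nonempty closed convex values $B_t\subset K_t$. The inclusion loses no strategies, since we may intersect with $K$ as in [13]. The set $\mathcal A$ of *admissible* strategies consists of all $b\in L(S)$ with $b\in B$ a.e. and $b^\top\Delta S>-1$. Wealth and consumption per unit of initial capital are
$$X^b=\mathcal E(b\cdot S),\qquad C^b=cX^b_- . \tag{2.1}$$

We assume the following throughout.

**(A1)** $\kappa_\infty>\kappa_t$ a.s. for every $t$.

**(A2)** There is $b^0=(\pi^0,c^0)\in\mathcal A$ such that $c^0>0$ $m$-a.e. and $1/X^{b^0}$ is locally bounded.

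**(A3)** $U(t,\omega,q)$ is predictable for fixed $q$. In $q>0$ it is strictly increasing, strictly concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We set $U(0)=U(0+)$.

The local boundedness in (A2) is automatic if $\pi^0=0$ or if $S$ is continuous. The problem is
$$V(x)=\sup_{b\in\mathcal A}J(x,b),\qquad J(x,b)=E\int_0^\infty U(t,xC^b_t)\,d\kappa_t,\qquad x>0, \tag{2.2}$$
where $J=-\infty$ if the negative part is not integrable.

**Remark 1.** Assumption (A1) allows finite horizons. Consumption on $[0,T)$ is covered by a deterministic time change. Utility of terminal wealth is covered by prescribing consumption after $T$, as in Section 5.1.

The directions that affect neither wealth nor consumption are described by
$$\mathcal N^S_t=\{b:\ a_t^\top b=0,\ \Sigma_tb=0,\ F_t(b^\top z\ne0)=0\},\qquad \mathcal N_t=\{b\in\mathcal N_t^S:\ k_tc=0\}.$$
Let $\bar B_t$ be the closure of $B_t+\mathcal N_t$. Since $K+\mathcal N=K$, the correspondence $\bar B$ satisfies the same assumptions as $B$. Its admissible set is denoted by $\bar{\mathcal A}$. Let $\Pi_t$ be the orthogonal projection onto $(\mathcal N^S_t)^\perp$. The next lemma is in substance contained in [7], and is proved in the Appendix for completeness.

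**Lemma 2.1.** *(a) If $H$ is predictable and $\Pi H=0$ a.e., then $H\in L(S)$ and $H\cdot S=0$.*

*(b) If $H^n\cdot S\to0$ in the Émery topology, then $\Pi H^n\to0$ in $P\otimes A$-measure.*

### 2.1. The embedding problem

Let $N$ be a local martingale with $N_0=0$ and $\Delta N>-1$. Put
$$S^N=S+[S,N],\qquad \check S=S-\sum\Delta S\,1_{|\Delta S|>1}.$$
As $\check S$ has bounded jumps, $\check S+[\check S,N]$ is special. Its compensator does not charge predictable $P\otimes A$-null sets, so it has the form $\beta^N\cdot A$.

Let $\mu^S$ be the jump measure of $S$. The measure $(1+\Delta N)1_{|z|>1}\mu^S(dt,dz)$ has locally integrable mass. Its compensator therefore has the form $w^N_t(z)F_t(dz)\,dA_t$, where $\int_{|z|>1}w^N\,dF$ is $A$-integrable. Define
$$g^N_t(b)=b^\top\beta^N_t+\int_{|z|>1}b^\top z\;w^N_t(z)\,F_t(dz),\qquad b\in K_t .$$

**Lemma 2.2.** *(a) Almost everywhere, $g^N:K\to(-\infty,\infty]$ is lower semicontinuous, preserves convex combinations, and is invariant under translation by $\mathcal N$.*

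*(b) Let $b$ be bounded and predictable, with $b\in K$ a.e. Then $g^N(b)^-$ is $A$-integrable. The semimartingale $b\cdot S^N$ is special if and only if $g^N(b)$ is $A$-integrable, and its compensator is then $g^N(b)\cdot A$.*

The proof is in the Appendix. For a pair $\nu=(N,\rho)$, with $\rho$ strictly positive and predictable, set
$$h^\nu_t(b)=g^N_t(b)+\rho_tk_tc,\qquad \delta^\nu_t=\sup_{b\in B_t}h^\nu_t(b). \tag{2.3}$$
Fix predictable selections $b^1,b^2,\dots$ of $B$ whose values are dense in $B_t(\omega)$ for every $(t,\omega)$; see [3, Chapter III]. By lower semicontinuity, $\delta^\nu=\sup_jh^\nu(b^j)$, so $\delta^\nu$ is predictable. By Lemma 2.2(a), $\delta^\nu$ is unchanged when $B$ is replaced by $\bar B$.

The family $\mathcal H$ of *fictitious markets* consists of all $\nu$ such that $\delta^\nu$ is $A$-integrable and $D^\nu=\delta^\nu\cdot A$ satisfies $\Delta D^\nu>-1$. For $\nu\in\mathcal H$, define
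$$Y^\nu=\frac{\mathcal E(N)}{\mathcal E(D^\nu)},\qquad Z^\nu=\frac{\rho\,\mathcal E(N)_-}{\mathcal E(D^\nu)} . \tag{2.4}$$
Thus cash earns the extra return $D^\nu$, and a unit of consumption costs $\rho$. The process $Y^\nu$ prices wealth and $Z^\nu$ prices consumption. The constraints $B$ and $\bar B$ have the same fictitious markets.

## 3. The optimal portfolio in a fictitious market

Let $L=\mathcal E(N)$ and $\Gamma=\mathcal E(D)$, where $D$ is any predictable process of finite variation with $\Delta D>-1$. For $b\in\mathcal A$, Yor's formula gives $X^bL=\mathcal E(N+b\cdot S^N)$. Integration by parts against the predictable process $1/\Gamma$ then gives
$$d\Big(\frac{X^bL}{\Gamma}\Big)=\frac{X^b_-L_-}{\Gamma}\,d\big(N+b\cdot S^N-D\big). \tag{3.1}$$

**Lemma 3.1.** *For $\nu\in\mathcal H$ and $b\in\bar{\mathcal A}$, the process*
$$Q^{b,\nu}=X^bY^\nu+\int_0^\cdot Z^\nu C^b\,d\kappa$$
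*is a supermartingale. In particular, $\langle C^b,Z^\nu\rangle\le1$. It is a local martingale if and only if $h^\nu(b)=\delta^\nu$ a.e.*

*Proof.* Take $D=D^\nu$ in (3.1), and put $\phi=X^b_-L_-/\Gamma$ and $G_j=\{|b|\le j\}$. We have $g^N(b)\le h^\nu(b)\le\delta^\nu$. By Lemma 2.2(b), $1_{G_j}g^N(b)$ is $A$-integrable, and hence so is $1_{G_j}\rho kc$. Let
$$Q^{(n)}=X^bY^\nu+\int_0^\cdot1_{G_n}Z^\nu C^b\,d\kappa .$$
By (3.1), $1_{G_j}\cdot Q^{(n)}$ is a local martingale plus the nonincreasing process
$$\big(\phi1_{G_j}(g^N(b)+1_{G_n}\rho kc-\delta^\nu)\big)\cdot A .$$
Thus $Q^{(n)}$ is a $\sigma$-supermartingale. A nonnegative $\sigma$-supermartingale with integrable initial value is a supermartingale [12, Section 3]. Monotone convergence in $n$ proves the first assertion.

The same computation on each $G_j$ identifies the compensator of $Q^{b,\nu}$ as $(\phi(h^\nu(b)-\delta^\nu))\cdot A$. This proves the last assertion. □

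The set $\{C^b:b\in\mathcal A\}$ is convex. Indeed, for $\alpha\in(0,1)$, the wealth $X=\alpha X^b+(1-\alpha)X^{b'}$ is generated by the $B$-valued strategy $(\alpha X^b_-b+(1-\alpha)X^{b'}_-b')/X_-$. Its consumption is $\alpha C^b+(1-\alpha)C^{b'}$. Define
$$\mathcal D=\{\eta\in L^0_+(m):\langle C^b,\eta\rangle\le1\ \ \forall b\in\mathcal A\},\qquad \mathcal C=\{\xi\in L^0_+(m):\langle\xi,\eta\rangle\le1\ \ \forall\eta\in\mathcal D\}.$$
These sets are polar to each other. By the bipolar theorem [1], $\mathcal C$ is the closure in measure of the solid hull of $\{C^b:b\in\mathcal A\}$. Hence, for every $\xi\in\mathcal C$, there are $b_n\in\mathcal A$ with
$$\liminf_nC^{b_n}\ge\xi\qquad m\text{-a.e.} \tag{3.2}$$

Lemma 3.1 shows that $Z^\nu\in\mathcal D$. The following converse involves no closure operation, and is the source of dual attainment.

**Lemma 3.2.** *For every strictly positive $\eta\in\mathcal D$, there is $\nu\in\mathcal H$ with $Z^\nu\ge\eta$.*

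*Proof.* *Step 1: a price for wealth.* Put $\Xi^b=\int_0^\infty\eta C^b\,d\kappa$ and
$$p_t=\operatorname*{ess\,sup}_{b\in\mathcal A}\ \frac1{X^b_t}E\Big[\int_{(t,\infty)}\eta C^b\,d\kappa\,\Big|\,\mathcal F_t\Big].$$
Admissibility is preserved by switching to another admissible strategy after time $t$ on an event in $\mathcal F_t$. Moreover, $C^b_s/X^b_t$ for $s>t$ depends only on the strategy after $t$. Therefore, for each $b\in\mathcal A$,
$$X^b_tp_t+\int_0^t\eta C^b\,d\kappa=\operatorname*{ess\,sup}\big\{E[\Xi^{b'}|\mathcal F_t]:\ b'\in\mathcal A,\ b'=b\text{ on }[0,t]\big\}.$$
The family on the right is directed upwards, and the set of competitors decreases with $t$. So the left side is a supermartingale, with initial value at most one.

Taking $b=b^0$ shows that the right limits of $p$ along the rationals define a càdlàg adapted process $Y$ with $Y_0\le1$. Passing to right limits, for every $b\in\mathcal A$,
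$$X^bY+\int_0^\cdot\eta C^b\,d\kappa\quad\text{is a supermartingale dominating }E[\Xi^b|\mathcal F_\cdot]. \tag{3.3}$$

By (A1), (A2) and (3.3), $X^{b^0}Y$ is a supermartingale that is a.s. positive at each time. Hence $Y$ is a semimartingale with $Y>0$ and $Y_->0$. It is special, because $1/X^{b^0}$ is locally bounded. A special semimartingale with these positivity properties has a unique multiplicative decomposition [11, Theorem II.8.21]:
$$Y/Y_0=L/\Gamma,\qquad L=\mathcal E(N),\quad\Gamma=\mathcal E(D).$$
Here $N$ is a local martingale, $D$ is predictable of finite variation, and both have jumps greater than $-1$. Put $\rho=\eta\Gamma/(Y_0L_-)$ and $\nu=(N,\rho)$.

*Step 2: comparison of $D$ with $D^\nu$.* Let $b\in\mathcal A$. By (3.1) and (3.3),
$$N+b\cdot S^N-D+(\rho kc)\cdot A$$
is a local supermartingale. In particular, $b\cdot S^N$ is special. Lemma 2.2(b), applied on the sets $\{|b|\le j\}$, identifies its compensator as $g^N(b)\cdot A$. Thus $h^\nu(b)$ is $A$-integrable, and $D-h^\nu(b)\cdot A$ is nondecreasing.

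Write the predictable Lebesgue decomposition of $D$ as $\alpha\cdot A+D^s$. Then $D^s$ is nondecreasing, and $h^\nu(b)\le\alpha$ a.e. for every $b\in\mathcal A$.

Apply this to the strategy equal to $(1-\varepsilon)b^j+\varepsilon b^0$ on $\{|b^j|+|b^0|\le n\}$ and to $b^0$ elsewhere. It is admissible, because it differs from $b^0$ by a bounded process and $(b^j)^\top\Delta S\ge-1$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. By Lemma 2.2(a), $h^\nu(b^j)\le\alpha$ for every $j$, so
$$h^\nu(b^0)\le\delta^\nu\le\alpha\qquad\text{a.e.}$$
Hence $\delta^\nu$ is $A$-integrable and $D-D^\nu$ is nondecreasing.

*Step 3: conclusion.* The jumps of $N+b^0\cdot S^N$ exceed $-1$, since its stochastic exponential $X^{b^0}L$ is positive. Taking predictable projections gives $g^N(b^0)\Delta A>-1$. As $\delta^\nu\ge g^N(b^0)$, we obtain $\Delta D^\nu>-1$, so $\nu\in\mathcal H$. Finally $\mathcal E(D^\nu)\le\Gamma$, and therefore
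$$Z^\nu\ge\rho L_-/\Gamma=\eta/Y_0\ge\eta.\qquad\square$$

**Remark 2.** A convex subset of $L^0_+$ is bounded in measure if and only if its polar contains a strictly positive element [1]. Thus $\mathcal H\neq\emptyset$ if and only if the attainable consumption rates are bounded in $m$-measure.

We next recover strategies. We use three facts about the Émery topology on bounded time intervals.

- **(E1)** The set $\{H\cdot S:H\in L(S)\}$ is closed [21].
- **(E2)** Émery convergence implies locally uniform convergence in probability (ucp). Multiplication of semimartingales is continuous. If $X^n\to X$, and adapted càglàd processes $H^n$ converge to $H$ in ucp, then $H^n\cdot X^n\to H\cdot X$. See [8] and [15, Section 2.4].
- **(E3)** Nonnegative càdlàg supermartingales whose initial values tend to zero converge to zero. This follows from the Doob–Meyer decomposition and Burkholder's weak-type inequality for martingale transforms [2].

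**Theorem 3.3.** *Let $\nu\in\mathcal H$, and let $\xi\in\mathcal C$ be strictly positive with $\langle\xi,Z^\nu\rangle=1$. Then there is $b^*\in\bar{\mathcal A}$ with $C^{b^*}=\xi$ $m$-a.e. Every $b\in\bar{\mathcal A}$ with $C^b=\xi$ $m$-a.e. satisfies*
$$X^b_tY^\nu_t=\Lambda_t:=E\Big[\int_{(t,\infty)}Z^\nu\xi\,d\kappa\,\Big|\,\mathcal F_t\Big], \tag{3.4}$$
*as well as $h^\nu(b)=\delta^\nu$ and $b-b^*\in\mathcal N$ a.e.*

*Proof.* Drop $\nu$ from the notation. Choose $b_n=(\pi_n,c_n)$ as in (3.2), with wealth $X^n$ and consumption $C^n$. Dominated convergence gives $\langle(\xi-C^n)^+,Z\rangle\to0$. Since $\langle C^n,Z\rangle\le1=\langle\xi,Z\rangle$, it follows that
$$\langle|C^n-\xi|,Z\rangle\to0. \tag{3.5}$$

Let $M^n$ and $M$ be the martingales closed by $\int_0^\infty ZC^n\,d\kappa$ and $\int_0^\infty Z\xi\,d\kappa$. By (3.5), $M^n-M$ is a difference of two nonnegative martingales whose initial values tend to zero. By Lemma 3.1, $Q^{b_n,\nu}-M^n$ is a nonnegative supermartingale, with initial value $1-\langle C^n,Z\rangle\to0$. Thus (E3) gives $Q^{b_n,\nu}\to M$.

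The consumption integrals converge in total variation, again by (3.5). Hence $X^nY\to\Lambda$ in the Émery topology.

By (A1), the supermartingale $\Lambda$ and its left limits are strictly positive. Put $\hat X=\Lambda/Y$, so that $\hat X_0=1$. By (E2), $X^n\to\hat X$ and
$$b_n\cdot S=(1/X^n_-)\cdot X^n\longrightarrow(1/\hat X_-)\cdot\hat X .$$
By (E1), the limit equals $H\cdot S$ for some $H\in L(S)$. Lemma 2.1(b) and (3.5) now give, along a subsequence,
$$(\Pi b_n,\ kc_n)\longrightarrow(\Pi H,\ k\xi/\hat X_-)\qquad\text{a.e.}$$

The linear map $b\mapsto(\Pi b,kc)$ has kernel $\mathcal N$. Consequently, the orthogonal projections of $b_n$ onto $\mathcal N^\perp$ converge a.e. These projections lie in $B+\mathcal N$. Their limit $b^*$ is therefore predictable, lies in $\bar B$, and satisfies $\Pi b^*=\Pi H$ and $kc^*=k\xi/\hat X_-$. By Lemma 2.1(a), $b^*\in L(S)$ and $X^{b^*}=\hat X>0$. Thus $b^*\in\bar{\mathcal A}$ and $C^{b^*}=\xi$.

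Finally, let $b\in\bar{\mathcal A}$ satisfy $C^b=\xi$. The supermartingale $Q^{b,\nu}$ dominates $M$ and has the same initial value, so it equals $M$. This gives (3.4) and, by Lemma 3.1, $h^\nu(b)=\delta^\nu$. It also gives $b\cdot S=b^*\cdot S$ and $kc=kc^*$. Lemma 2.1(b) then yields $b-b^*\in\mathcal N$. □

## 4. The dual problem

Let $\widetilde U(t,y)=\sup_{q>0}\{U(t,q)-qy\}$, and let $I(t,\cdot)$ be the inverse of $U'(t,\cdot)$. Define
$$\widetilde V(y)=\inf_{\nu\in\mathcal H}\widetilde J(y,\nu),\qquad \widetilde J(y,\nu)=E\int_0^\infty\widetilde U(t,yZ^\nu_t)\,d\kappa_t .$$
Here $\inf\emptyset=\infty$, and $\widetilde J=\infty$ if the positive part is not integrable. Lemma 3.1 and Fenchel's inequality give
$$J(x,b)\le\widetilde J(y,\nu)+xy,\qquad b\in\bar{\mathcal A},\ \nu\in\mathcal H. \tag{4.1}$$
Our finiteness assumption is
$$V(x)>-\infty\ \text{ for all }x>0,\qquad\widetilde V(y)<\infty\ \text{ for all }y>0. \tag{4.2}$$
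The closedness condition is the following.

**(C)** For a.e. $(t,\omega)$, the set $B_t+\mathcal N_t$ contains every $b=(\pi,c)\in\bar B_t$ such that $F_t(b^\top z=-1)=0$ and, if $k_t>0$, $c>0$.

It holds whenever $B+\mathcal N$ is closed, for instance if $B$ is compact or polyhedral, or if $\mathcal N=\{0\}$.

**Theorem 4.1.** *Assume (A1)–(A3) and (4.2).*

*(1) For each $y>0$ there is $\lambda_y\in\mathcal H$ with $\widetilde V(y)=\widetilde J(y,\lambda_y)$. It is unique, with $\rho$ determined $m$-a.e.*

*(2) The functions $V$ and $\widetilde V$ are finite, and*
$$V(x)=\min_{y>0}\{\widetilde V(y)+xy\},\qquad\widetilde V(y)=\max_{x>0}\{V(x)-xy\}.$$
*Both $V$ and $-\widetilde V$ are strictly increasing, strictly concave and $C^1$, and satisfy the Inada conditions.*

*(3) Let $x>0$, $y=V'(x)$, $\lambda=\lambda_y$ and $C^*_t=I(t,yZ^\lambda_t)$. Then $\langle C^*,Z^\lambda\rangle=x$.*

*(4) The problem with constraint $\bar B$ also has value $V(x)$. It has an optimal strategy $b^*$, unique up to an $\mathcal N$-valued process, and*
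$$xC^{b^*}=C^*,\qquad xX^{b^*}_t=\frac1{Y^\lambda_t}E\Big[\int_{(t,\infty)}Z^\lambda C^*\,d\kappa\,\Big|\,\mathcal F_t\Big],\qquad h^\lambda(b^*)=\delta^\lambda .$$
*Problem (2.2) has an optimal strategy if and only if $b^*\in B+\mathcal N$ a.e. In that case, every predictable selection of $B\cap(b^*+\mathcal N)$ is optimal. In particular, an optimal strategy exists under (C).*

Condition (4.2) is plainly necessary for part (2). The next theorem shows that (C) cannot be weakened.

**Theorem 4.2.** *Assume (A1) and (A2). Suppose that $R+[R,N^0]$ is a $\sigma$-martingale for some local martingale $N^0$ with $N^0_0=0$ and $\Delta N^0>-1$; that is, the unconstrained market has the deflator $\mathcal E(N^0)$. Then problem (2.2) has an optimal strategy for every $x>0$ and every utility satisfying (A3) and (4.2) if and only if (C) holds.*

### 4.1. The proof of Theorem 4.1

We use the following result.

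**Lemma 4.3** (Mostovyi [25, Theorem 3.2]). *Let $\mathcal C,\mathcal D\subset L^0_+(m)$ be polar to each other, each containing a strictly positive element, and let $U$ be as in (A3). Put*
$$u(x)=\sup_{\xi\in\mathcal C}\int U(x\xi)\,dm,\qquad v(y)=\inf_{\eta\in\mathcal D}\int\widetilde U(y\eta)\,dm .$$
*If $u>-\infty$ and $v<\infty$ on $(0,\infty)$, then $u$ and $v$ have all the properties listed in Theorem 4.1(2). Both problems have unique optimizers $\xi_x$ and $\eta_y$. For $y=u'(x)$, they satisfy $y\eta_y=U'(x\xi_x)$ and $\langle\xi_x,\eta_y\rangle=1$.*

In [25] the measure is finite. Our $\sigma$-finite case follows by choosing a predictable $f>0$ with $\int f\,dm=1$ and replacing $(m,U,\mathcal D)$ by $(fm,U/f,\mathcal D/f)$.

The lemma applies to the sets of Section 3. Indeed, $C^{b^0}\in\mathcal C$ is strictly positive. By (4.2), there is some $\nu\in\mathcal H$, and $Z^\nu\in\mathcal D$ is strictly positive. Also $u\ge V$ and $v\le\widetilde V$. Since every $y>0$ is of the form $u'(x)$, the relation $y\eta_y=U'(x\xi_x)$ and the Inada conditions show that all $\xi_x$ and $\eta_y$ are strictly positive.

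#### 4.1.1. Existence in part (1)

By Lemma 3.2, there is $\lambda_y\in\mathcal H$ with $Z^{\lambda_y}\ge\eta_y$. Since $\widetilde U$ is decreasing,
$$v(y)\le\widetilde V(y)\le\widetilde J(y,\lambda_y)\le v(y).$$
Thus $\widetilde V=v$ and $\lambda_y$ is a minimizer. By uniqueness in Lemma 4.3, every minimizer $\nu$ satisfies $Z^\nu=\eta_y$ $m$-a.e.

#### 4.1.2. Parts (2) and (3)

It remains to show that $V\ge u$. Fix $x>0$ and $\varepsilon\in(0,1)$. Choose $b\in\mathcal A$ with $J(\varepsilon x,b)>-\infty$, and choose $b_n$ as in (3.2) for $\xi=\xi_{(1-\varepsilon)x}$.

By convexity, $f_n=x((1-\varepsilon)C^{b_n}+\varepsilon C^b)$ is the consumption of an admissible strategy with capital $x$. Moreover,
$$U(f_n)\ge-U^-(\varepsilon xC^b)\in L^1(m),\qquad\liminf_nf_n\ge(1-\varepsilon)x\xi .$$
Fatou's lemma gives $V(x)\ge u((1-\varepsilon)x)$. Letting $\varepsilon\downarrow0$ yields $V=u$. Parts (2) and (3) now follow from Lemma 4.3, with $C^*=x\xi_x$.

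#### 4.1.3. Part (4) and uniqueness in part (1)

Apply Theorem 3.3 to $\lambda$ and $\xi_x$. It gives $b^*\in\bar{\mathcal A}$ satisfying the three displayed identities, and $J(x,b^*)=V(x)$. By (4.1), no strategy in $\bar{\mathcal A}$ does better than $\widetilde V(y)+xy=V(x)$.

If $b\in\bar{\mathcal A}$ is also optimal, Fenchel's inequality must be an equality $m$-a.e. Then $xC^b=C^*$, and Theorem 3.3 gives $b-b^*\in\mathcal N$. In particular, an optimizer in $\mathcal A$ forces $b^*\in B+\mathcal N$.

Conversely, suppose that $b^*\in B+\mathcal N$ a.e. The predictable closed-valued correspondence $B\cap(b^*+\mathcal N)$ then has a predictable selection outside a null set [3]. By Lemma 2.1(a), any such selection is admissible and has the same wealth and consumption as $b^*$.

We have $c^*>0$ $m$-a.e. Since $(b^*)^\top\Delta S>-1$, compensation also gives $F((b^*)^\top z=-1)=0$ a.e. Hence (C) implies $b^*\in B+\mathcal N$ a.e.

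Finally, let $\nu$ be another dual minimizer at $y$. Then $Z^\nu=Z^\lambda$ $m$-a.e. Applying (3.4) to $b^*$ in both markets gives $Y^\nu=Y^\lambda$. By uniqueness of the multiplicative decomposition, the two markets have the same $N$ and the same $D$. Therefore they have the same $\rho$ $m$-a.e. □

### 4.2. The proof of Theorem 4.2

Sufficiency is part of Theorem 4.1. Suppose that (C) fails. We construct a utility for which no optimizer exists.

*Step 1: a strategy that leaves $B+\mathcal N$.* The graph of $B+\mathcal N$ is measurable, being the union of the graphs of the closed-valued correspondences $(B\cap\{|b|\le j\})+\mathcal N$. Hence the triples $(t,\omega,b)$ violating (C) form a measurable set.

The measurable projection and selection theorems [3, Chapter III] give a predictable selection of violating points on a predictable non-null set $G$. After shrinking $G$, the selection is bounded. Let $b$ equal this selection on $G$ and $b^0$ elsewhere. Then $b\in\bar{\mathcal A}$, $C^b>0$ $m$-a.e., and $b\notin B+\mathcal N$ on $G$.

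Let $\nu^0=(N^0,1)$. Since $[\kappa,N^0]$ is a local martingale, $S^{N^0}+(0,\kappa)$ is a $\sigma$-martingale. By $\sigma$-localization and Lemma 2.2(b), $h^{\nu^0}$ vanishes a.e. along every predictable selection of $K$. Thus $\delta^{\nu^0}=0$ and $\nu^0\in\mathcal H$, and $Q^{b,\nu^0}$ is a local martingale by Lemma 3.1. Choose a bounded stopping time $\tau$ such that $EQ^{b,\nu^0}_\tau=1$ and $G\cap[0,\tau]$ is not null.

*Step 2: a family of utilities.* For $\nu\in\mathcal H$ and a strictly positive predictable $C$ with $\langle C,Z^\nu\rangle\le1$, put
$$U^{C,\nu}(t,q)=2Z^\nu_t\sqrt{C_tq}.$$
This utility is nonnegative, its conjugate is $(Z^\nu)^2C/y$, and $\widetilde J(y,\nu)=\langle C,Z^\nu\rangle/y$. So it satisfies (A3) and (4.2).

Apply Theorem 4.1 to $U^{C^{b^0},\nu^0}$ with $x=1$. We obtain $\hat b\in\bar{\mathcal A}$ and $\hat\nu\in\mathcal H$ with $C^{\hat b}>0$ and $\langle C^{\hat b},Z^{\hat\nu}\rangle=1$.

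*Step 3: pasting.* Let $(b',\nu')$ follow $(b,\nu^0)$ up to $\tau$ and $(\hat b,\hat\nu)$ afterwards, the local martingales being joined through their increments. Then $b'\in\bar{\mathcal A}$ and $\nu'\in\mathcal H$. Formula (3.4) for $(\hat b,\hat\nu)$ at time $\tau$ gives
$$\langle C^{b'},Z^{\nu'}\rangle=E\Big[\int_0^\tau Z^{\nu^0}C^b\,d\kappa+X^b_\tau Y^{\nu^0}_\tau\Big]=1 .$$
For the utility $U^{C^{b'},\nu'}$ we therefore have $J(1,b')=2=\widetilde J(1,\nu')+1$. By (4.1), $b'$ is optimal for $\bar B$ at $x=1$. But $b'\notin B+\mathcal N$ on $G\cap[0,\tau]$. By Theorem 4.1(4), problem (2.2) has no optimal strategy at $x=1$. □

## 5. Examples and discussions

### 5.1. The Brownian market

Consider the model of [19] on $[0,T]$, in the augmented filtration of a $d$-dimensional Brownian motion $W$. Let $r,\mu,\sigma,\sigma^{-1}$ be bounded and progressively measurable. Undiscounted wealth satisfies
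$$dX=X\big[(r+\pi^\top(\mu-r\mathbf 1)-c)\,dt+\pi^\top\sigma\,dW\big],\qquad X(0)=x.$$
The objective is $E[\int_0^TU_1(cX)\,dt+U_2(X(T))]$, with deterministic $U_1,U_2$ as in (A3). The pair $(\pi,c)$ takes values in a fixed closed convex set $B\subset\mathbb R^d\times[0,\infty)$.

For $\tilde\gamma=(\gamma,\gamma_{d+1})$, put
$$\delta(\tilde\gamma)=\sup_{(\pi,c)\in B}(-\pi^\top\gamma-c\gamma_{d+1}),\qquad\theta_\gamma=\sigma^{-1}(\mu-r\mathbf 1+\gamma),$$
$$H_{\tilde\gamma}(t)=\exp\Big\{-\int_0^t\big(r+\delta(\tilde\gamma)+\tfrac12|\theta_\gamma|^2\big)ds-\int_0^t\theta_\gamma^\top dW\Big\}.$$
We minimize the dual functional of [19],
$$E\Big[\int_0^T\widetilde U_1\big(y(1-\gamma_{d+1})H_{\tilde\gamma}\big)\,dt+\widetilde U_2\big(yH_{\tilde\gamma}(T)\big)\Big], \tag{5.1}$$
over progressive $\tilde\gamma$ with $\gamma_{d+1}<1$ and $\int_0^T(|\gamma|^2+|\delta(\tilde\gamma)|)\,dt<\infty$ a.s.

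**Corollary 5.1.** *Suppose that $(0,c^0)\in B$ for some constant $c^0>0$, and that $U_i(q)\le K_0(1+q^p)$ for some $K_0>0$ and $p\in(0,1)$.*

*(a) For each $y>0$, (5.1) has a unique minimizer $\tilde\lambda=(\lambda,\lambda_{d+1})$, and the minimum is conjugate to the value function $V$. For each $x>0$, there is a unique optimal strategy. With $y=V'(x)$, its consumption and terminal wealth are*
$$I_1\big(y(1-\lambda_{d+1}(t))H_{\tilde\lambda}(t)\big)\qquad\text{and}\qquad I_2\big(yH_{\tilde\lambda}(T)\big).$$
*They exhaust the budget $x$ in the market $\tilde\lambda$, and $\delta(\tilde\lambda)+\pi^\top\lambda+c\lambda_{d+1}=0$.*

*(b) If also $\liminf_{q\to\infty}q^\ell U_2'(q)>0$ for some $\ell>0$, then*
$$E\int_0^T\big(|\lambda|^2+|\lambda_{d+1}|+|\delta(\tilde\lambda)|\big)\,dt<\infty .$$

*Proof.* (a) Let $P^0_t=\exp\int_0^tr\,ds$, $\kappa_t=A_t=t$ and
$$R_t=\int_0^{t\wedge T}\big((\mu-r\mathbf 1)\,ds+\sigma\,dW\big).$$
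After $T$, freeze the filtration and impose $B_t=\{(0,1)\}$. Define
$$U(t,q)=U_1(P^0_tq)\ \ (t\le T),\qquad U(t,q)=e^{-(t-T)}U_2(P^0_Te^{t-T}q)\ \ (t>T).$$
After $T$ we have $C^b_t=X^b_t=X^b_Te^{-(t-T)}$, so (2.2) is the stated problem. Assumptions (A1)–(A3) hold. Condition (C) holds because $\mathcal N=\{0\}$ on $[0,T]$, and $B_t$ is a single point afterwards.

By martingale representation, every $N$ has the form $-\theta_\gamma\cdot W$. With $\rho=1-\gamma_{d+1}$, we obtain on $[0,T]$
$$h^\nu(b)=-\pi^\top\gamma-c\gamma_{d+1},\qquad\delta^\nu=\delta(\tilde\gamma),\qquad Y^\nu=P^0H_{\tilde\gamma}.$$
If $\rho=1$ after $T$, then $\widetilde J(y,\nu)$ equals (5.1).

The strategy $(0,c^0)$ shows that $V>-\infty$. Since $\widetilde U_i(y)\le\mathrm{const}\cdot(1+y^{-p/(1-p)})$, the parameter $\tilde\gamma=0$ shows that $\widetilde V<\infty$. So Theorem 4.1 applies.

At the optimum, $yZ_t=U'(t,C^*_t)$ is constant in $t>T$. Formula (3.4) then gives $Y=Z$ after $T$. Thus the minimizer has $\rho=1$ there, and (a) follows.

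(b) We have $\delta(\tilde\lambda)\ge-c^0\lambda_{d+1}>-c^0$. Hence $\hat Y_t=e^{-c^0t}P^0_tH_{\tilde\lambda}(t)$ is a supermartingale. Stop when $\int|\theta_\lambda|^2dt$ reaches $n$, apply Jensen's inequality, and let $n\to\infty$. This gives
$$E\int_0^T\big(\tfrac12|\theta_\lambda|^2+\delta(\tilde\lambda)+c^0\big)\,dt\le E(-\log\hat Y_T)^+ .$$
Let $X^*$ be the optimal terminal wealth. As $yH_{\tilde\lambda}(T)=U_2'(X^*)$, the right side is at most $\mathrm{const}+\ell E\log^+X^*$. This is finite, because
$$\log^+X^*\le X^*H_0(T)+|\log H_0(T)|,\qquad E[X^*H_0(T)]\le x .$$
Finally, $|\lambda_{d+1}|\le1+\delta(\tilde\lambda)^+/c^0$. □

**Remark 3.** The growth condition (2.3) of [19] implies our power bound. The convexity of $s\mapsto\widetilde U_i(e^s)$ used there means that $qU_i'(q)$ is nondecreasing, which gives (b) with $\ell=1$. The point $(0,c^0)$ is assumed in [19, Lemma 4.4]. For bounded coefficients, Corollary 5.1 therefore contains [19, Theorem 4.1], including integrability of the minimizer. Terminal wealth is given here as in formula (3.9) of [19]; the extra factor $1-\lambda_{d+1}$ printed in the terminal term of their Theorem 4.1 should be omitted.

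For constant coefficients, the relative value-at-risk constraint of [19] reads
$$\big(c-r-\pi^\top(\mu-r\mathbf 1)\big)\Delta t+\Phi^{-1}(\alpha)\sqrt{\Delta t}\,|\sigma^\top\pi|\le-\log(1-\bar R),\qquad c\ge0 .$$
Here $\Phi$ is the standard normal distribution function, $\alpha>1/2$ is the confidence level, and $\bar R\in(0,1)$ is the risk limit. If $r\ge0$, this closed convex set contains $(0,c^0)$ for small $c^0$. Both parts of the corollary then apply to $q^p/p$ for every $p<1$, $p\ne0$, including all risk aversions above one.

### 5.2. Discussions on the constraint

*The coupling can neutralize arbitrage.* In the preceding model, allow $\sigma$ to be singular and take $B=\{c\ge|\pi|^2\}$. Every portfolio is permitted together with some consumption rate. If $\sigma=0$ and $\mu\ne r\mathbf 1$, these portfolios alone produce riskless gains of arbitrary size.

Nevertheless, take $N=0$, with $\rho=1/2$ on $[0,T]$ and $\rho=1$ afterwards. Then $\delta^\nu=|\mu-r\mathbf 1|^2/2$ on $[0,T]$, so $Z^\nu$ is bounded above and away from zero. Together with the strategy $(0,1)$, this verifies (4.2) without any growth condition. The set $B+\mathcal N$ is closed, because $\mathcal N\subset\mathbb R^d\times\{0\}$ and $B\cap\{c\le j\}$ is compact. Hence an optimal strategy exists for all $U_1,U_2$ as in (A3).

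*Condition (C) can fail.* In the spirit of [7], take two stocks with the same Black–Scholes return on $[0,T]$, and let
$$B=\{\pi_1+\pi_2\le1-e^{\pi_1-\pi_2},\ c\ge0\}.$$
Then $B+\mathcal N=\{\pi_1+\pi_2<1,\ c\ge0\}$, and (C) fails. By Theorem 4.2, some utility field satisfying (4.2) admits no optimal strategy. Its dual problem is still attained, with no duality gap, by Theorem 4.1.

## 6. Concluding remarks

Under (A1)–(A3), finiteness of the two value functions suffices for duality and dual attainment under a joint convex constraint. The dual optimizer is always an explicit fictitious market, and the only obstruction to an optimal strategy is a failure of closedness modulo null directions. Our arguments rely on convexity, on the proportional form of the constraint, and on predictability of the clock. They do not cover the nonconvex sets of [5, 10], the general optional clocks of [25], or random endowments.

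## 7. Appendix

**Proof of Lemma 2.1.** The space $\mathcal N^S$ is the kernel of the predictable nonnegative definite matrix
$$\Psi=aa^\top+\Sigma+\int\frac{zz^\top}{1+|z|^2}\,F(dz).$$
Hence $\Pi$ is predictable.

(a) If $H$ is bounded and $\Pi H=0$, then $H\cdot S$ has no jumps, no continuous martingale part and no drift, so it vanishes. For general $H$, the integrals of its truncations all vanish. Thus $H\in L(S)$ and $H\cdot S=0$.

(b) Put $G^n=\Pi H^n/(1\vee|\Pi H^n|)$. By (a), $G^n\cdot S$ is the integral of a process bounded by one against $H^n\cdot S$. So $G^n\cdot S\to0$, and $[G^n\cdot S]_t\to0$ in probability for each $t$. The increasing process
$$[G^n\cdot S]^c+\sum\frac{((G^n)^\top\Delta S)^2}{1+|\Delta S|^2}$$
is bounded by $[G^n\cdot S]$, and also by a locally integrable process independent of $n$. By localization and dominated convergence, its compensator
$$\big((G^n)^\top(\Psi-aa^\top)G^n\big)\cdot A$$
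tends to zero in probability at each time.

Twice this compensator dominates the predictable quadratic variation of the martingale part of $G^n\cdot\check S$. That martingale part therefore tends to zero in the Émery topology. The same holds for $G^n\cdot(S-\check S)$, which has finitely many jumps on bounded intervals, each controlled by $[G^n\cdot S]^{1/2}$.

Consequently $((G^n)^\top a)\cdot A\to0$ in the Émery topology. Integrating the sign of $(G^n)^\top a$ shows that $|(G^n)^\top a|\cdot A\to0$. Thus $(G^n)^\top\Psi G^n\to0$ in measure. Since $G^n$ lies in the range of $\Psi$, we conclude that $G^n\to0$, and hence $\Pi H^n\to0$, in measure. □

**Proof of Lemma 2.2.** (a) For $b\in K$, we have $b^\top z\ge-1$ for $F$-a.e. $z$. The measure $w^N1_{|z|>1}F$ is finite. So $g^N$ is well defined in $(-\infty,\infty]$, preserves convex combinations, and is lower semicontinuous by Fatou's lemma.

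Each column $n$ of the orthogonal projection onto $\mathcal N$ is a bounded predictable process with $n\cdot S=0$. Hence $n\cdot\check S=0$, and so $n^\top\beta^N=0$ a.e. Also $n^\top z=0$ for $F$-a.e. $z$. This proves the invariance.

(b) We have
$$b\cdot S^N=b\cdot\big(\check S+[\check S,N]\big)+\sum(1+\Delta N)\,b^\top\Delta S\,1_{|\Delta S|>1}.$$
The first term is special, with compensator $(b^\top\beta^N)\cdot A$. The negative jumps of the second term have a locally integrable sum, since $b^\top\Delta S\ge-1$. The second term is therefore special if and only if $\int_{|z|>1}(b^\top z)^+w^N\,dF$ is $A$-integrable. In that case its compensator is $(\int_{|z|>1}b^\top z\,w^N\,dF)\cdot A$. Adding the two terms proves (b). □

## REFERENCES

[1] W. Brannath and W. Schachermayer, *A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$*, Séminaire de Probabilités XXXIII, Springer, 1999, 349–354.

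[2] D. L. Burkholder, *Martingale transforms*, Ann. Math. Statist., **37** (1966), 1494–1504.

[3] C. Castaing and M. Valadier, "Convex Analysis and Measurable Multifunctions," Springer, 1977.

[4] H. N. Chau, A. Cosso, C. Fontana and O. Mostovyi, *Optimal investment with intermediate consumption under no unbounded profit with bounded risk*, J. Appl. Probab., **54** (2017), 710–719.

[5] P. Cheridito and Y. Hu, *Optimal consumption and investment in incomplete markets with general constraints*, Stoch. Dyn., **11** (2011), 283–299.

[6] J. Cvitanić and I. Karatzas, *Convex duality in constrained portfolio optimization*, Ann. Appl. Probab., **2** (1992), 767–818.

[7] C. Czichowsky and M. Schweizer, *Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands*, Séminaire de Probabilités XLIII, Springer, 2011, 413–436.

[8] M. Émery, *Une topologie sur l'espace des semimartingales*, Séminaire de Probabilités XIII, Springer, 1979, 260–280.

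[9] H. Föllmer and D. Kramkov, *Optional decompositions under constraints*, Probab. Theory Related Fields, **109** (1997), 1–25.

[10] Y. Hu, X. Shi and Z. Q. Xu, *Optimal consumption-investment with coupled constraints on consumption and investment strategies in a regime switching market with random coefficients*, arXiv:2211.05291.

[11] J. Jacod and A. N. Shiryaev, "Limit Theorems for Stochastic Processes," 2nd edition, Springer, 2003.

[12] J. Kallsen, *σ-localization and σ-martingales*, Theory Probab. Appl., **48** (2004), 152–163.

[13] I. Karatzas and C. Kardaras, *The numéraire portfolio in semimartingale financial models*, Finance Stoch., **11** (2007), 447–493.

[14] I. Karatzas and G. Žitković, *Optimal consumption from investment and random endowment in incomplete semimartingale markets*, Ann. Probab., **31** (2003), 1821–1858.

[15] C. Kardaras, *On the closure in the Emery topology of semimartingale wealth-process sets*, Ann. Appl. Probab., **23** (2013), 1355–1376.

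[16] D. Kramkov and W. Schachermayer, *The asymptotic elasticity of utility functions and optimal investment in incomplete markets*, Ann. Appl. Probab., **9** (1999), 904–950.

[17] D. Kramkov and W. Schachermayer, *Necessary and sufficient conditions in the problem of optimal investment in incomplete markets*, Ann. Appl. Probab., **13** (2003), 1504–1516.

[18] K. Larsen and G. Žitković, *On utility maximization under convex portfolio constraints*, Ann. Appl. Probab., **23** (2013), 665–692.

[19] J. Liu, K.-F. C. Yiu and K. L. Teo, *Optimal investment-consumption problem with constraint*, J. Ind. Manag. Optim., **9** (2013), 743–768.

[20] N.-T. Long, *Investment optimization under constraints*, Math. Methods Oper. Res., **60** (2004), 175–201.

[21] J. Mémin, *Espaces de semi martingales et changement de probabilité*, Z. Wahrsch. Verw. Gebiete, **52** (1980), 9–39.

[22] R. C. Merton, *Optimum consumption and portfolio rules in a continuous-time model*, J. Econom. Theory, **3** (1971), 373–413.

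[23] M. Mnif and H. Pham, *Stochastic optimization under constraints*, Stochastic Process. Appl., **93** (2001), 149–180.

[24] M. Monoyios, *Duality for optimal consumption under no unbounded profit with bounded risk*, arXiv:2006.04687.

[25] O. Mostovyi, *Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption*, Finance Stoch., **19** (2015), 135–159.

[26] M. Nutz, *The opportunity process for optimal consumption and investment with power utility*, Math. Financ. Econ., **3** (2010), 139–159.
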